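\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[noend]{algorithm2e}
\usepackage[numbers,compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\begin{center}
{\Large Online Aggregation of Experts' Predictions\\ in All Inner Products at Once}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We study aggregation of predictions in a real Hilbert space $\HH$ by a player who does not know which quadratic loss will be used to judge the result. In round $t=1,\dots,T$, the experts announce $\gamma_t^1,\dots,\gamma_t^N\in\HH$, the player answers with $\overline\gamma_t\in\HH$, and then the outcome $\omega_t\in\HH$ becomes known. Put $l^*=\max_{t,n}\|\omega_t-\gamma_t^n\|^2$; no bound on $l^*$ is given in advance. Every bounded self-adjoint operator $A\succeq0$ defines a loss $\|x\|_A^2=\langle Ax,x\rangle$ and a regret
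\[
R_T^A=\sum_{t=1}^T\|\omega_t-\overline\gamma_t\|_A^2-\min_n\sum_{t=1}^T\|\omega_t-\gamma_t^n\|_A^2 .
\]
The best expert may depend on $A$. We ask how small a single sequence of predictions can make all these regrets, and when they can be bounded independently of $T$.

The question arises whenever one vector, curve or density forecast \cite{integral} serves several users who weigh its errors differently. Convex aggregation does not solve it. Let $\HH=\mathbb R^2$ and $\omega_t=0$, let two experts always predict $(1,0)$ and $(0,1)$, and take the losses $9x_1^2+x_2^2$ and $x_1^2+9x_2^2$. The best expert for each loss pays $1$ per round, while the two losses of any convex combination add up to at least $5$. So one of the regrets is at least $3T/2$.

For $A=I$, Korotin, V'yugin and Burnaev \cite{source} obtain the regret $O(l^*(\ln N+1))$ in every Hilbert space; other results for one unbounded quadratic loss are given in \cite{mayo,moulin}. Finitely many proper mixable losses can be served together at an extra cost logarithmic in their number \cite{evaluators,super}. Our family is a continuum, and in infinite dimension the rotations of a non-scalar $A$ have no finite net at small scales. Infinite families of proper losses are studied in U-calibration, where the comparator is a constant prediction \cite{ucal,ucal2}, and in omniprediction, where Liu, Luo and Ratliff \cite{omni} obtain regret of order $T^{1/3}$, up to logarithms, for all mixable proper losses. These bounds grow with $T$.

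We determine the price of not knowing $A$ up to an absolute constant factor, for every spectrum. For $s\ge0$ let
\[
\lambda(s)=\inf\{x:\tr(A-xI)_+\le s\},\qquad \mu(s)=\sup\{x:\tr(xI-A)_+\le s\}.
\]
These are the levels reached when mass $s$ is cut from the largest eigenvalues and poured into the smallest ones. Until they meet, $\lambda(s)/\mu(s)$ is the remaining condition number. With $0/0=0$, define
\[
\Delta(A)=\int_0^\infty\frac{(\lambda(s)-\mu(s))_+}{\mu(s)}\,ds\in[0,\infty].
\]
We give one algorithm whose regret is $O\big(l^*(\|A\|(\ln N+1)+\Delta(A))\big)$ for all $A$ at once. We then show that a player who is told the spectrum of $A$, the horizon and a bound on $l^*$ cannot guarantee a horizon-free bound of smaller order.

Since $\Delta(I)=0$, the result contains the theorem of \cite{source}. For the eigenvalues $1,1/\kappa,\dots,1/\kappa$ in $\mathbb R^d$ we get $\Delta\sim(d-1)\ln\kappa$ as $\kappa\to\infty$. For a compact $E\succeq0$ in infinite dimension, $\Delta(I+E)=\frac12\|E\|_\HS^2$, where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.

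The algorithm uses one scalar function for each word $w\in\{-,+\}^k$, $k=|w|\ge0$. Let $-z_w$ be the number of pluses in $w$. Start from the interval $\{z_w\}$ and, for $r=1,\dots,k$, attach a unit cell on the left if $w_r=-$ and on the right if $w_r=+$. The result is $[-k,0]$. Let $\rho_w$ equal $2^r$ on the $r$-th cell, and put
\[
\xi_w(x)=\int_{z_w}^{\log_2x}\rho_w(z)\,dz,\qquad 2^{-k}\le x\le1 .
\]
Let $a_w:\mathbb R\to[2^{-k},1]$ be the inverse of $\xi_w$, extended continuously by constants on both sides. Finally, let $F_w(x)=\int_0^xa_w(y)\,dy$ and $\pi_w=2^{-2|w|-1}$, so that $\sum_w\pi_w=1$. We write $xy^\top$ for the operator $z\mapsto\langle y,z\rangle x$.

\begin{algorithm}[!htb]
\SetKwInOut{Input}{Parameters}
\Input{number of experts $N$, Hilbert space $\HH$.}
$B\leftarrow0$; $M^n\leftarrow0$ (operators on $\HH$) for all $n$\;
\For{$t=1,2,\dots$}{
  Receive $\gamma_t^1,\dots,\gamma_t^N$; $r\leftarrow\max_n\|\gamma_t^n-\gamma_t^1\|$\;
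  \If{$r>B$}{$B\leftarrow2r$; $M^n\leftarrow0$ for all $n$\;}
  \eIf{$B=0$}{$\overline\gamma_t\leftarrow\gamma_t^1$\;}{
    $\eta\leftarrow1/(64B^2)$; $S_t\leftarrow\{\gamma:\|\gamma-\gamma_t^1\|\le B\}$\;
    $W^n\leftarrow\sum_w\pi_w\exp\big(\tr F_w(\eta M^n)\big)\,a_w(\eta M^n)$ for all $n$\;
    $\overline\gamma_t\leftarrow\argmin_{\gamma\in S_t}\sum_n\|\gamma-\gamma_t^n\|^2_{W^n}$\;
  }
  Announce $\overline\gamma_t$; receive $\omega_t$; $r\leftarrow\|\omega_t-\gamma_t^1\|$\;
  \eIf{$r>B$}{$B\leftarrow2r$; $M^n\leftarrow0$ for all $n$\;}{
    $M^n\leftarrow M^n+(\omega_t-\overline\gamma_t)(\omega_t-\overline\gamma_t)^\top-(\omega_t-\gamma_t^n)(\omega_t-\gamma_t^n)^\top$ for all $n$\;
  }
}
\caption{aggregation for an unknown quadratic loss.}
\label{alg}
\end{algorithm}

The operator $M^n$ records the regret to expert $n$ in all quadratic losses since the last reset. The weight $W^n$ is also an operator, and it is largest in the directions where this expert has beaten the player. The empty word has $a_w\equiv1$ and contributes the usual exponential weight. Since $M^n$ has finite rank and $|F_w(x)|\le|x|$, the series for $W^n$ converges in norm. Its sum dominates a positive multiple of $I$, so $\overline\gamma_t$ is well defined. We make no claim of computational efficiency.

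Several ingredients are borrowed. Spectral potentials are familiar from matrix exponentiated gradient \cite{meg}. Attaching a separate loss to each copy of an expert is the idea of \cite{evaluators}, and the mixture over a tuning parameter is handled as in Squint \cite{squint}. The passage from scalars to traces below is the standard proof of Klein's inequality \cite{carlen}.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that Algorithm~\ref{alg} satisfies, for all $T$ and all $A\succeq0$ simultaneously,
\[
R_T^A\le C\,l^*\big(\|A\|(\ln N+1)+\Delta(A)\big).
\]
\end{theorem}
\begin{proof}
\emph{Properties of $\Delta$.} Clearly $\Delta(\alpha A)=\alpha\Delta(A)$ for $\alpha>0$. For a finite-dimensional subspace $V$, let $A_V$ be the compression of $A$ to $V$. The number $\tr(A-xI)_+$ is the supremum of $\sum_i\langle(A-xI)q_i,q_i\rangle$ over finite orthonormal systems. Hence $\tr(A_V-xI)_+$ increases with $V$ and has supremum $\tr(A-xI)_+$. The same holds for $\tr(xI-A)_+$. Choose an increasing sequence of subspaces that approaches these suprema for all rational $x$. Along it the upper levels increase to $\lambda(s)$ and the lower levels decrease to $\mu(s)$. By monotone convergence,
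\begin{equation}\label{compress}
\Delta(A)=\sup_V\Delta(A_V).
\end{equation}

Now let $A\ne0$ act on $\mathbb R^d$, with eigenvalues $\alpha_i$. Put $c=\tr A/d$ and $m=\tr(A-cI)_+=\tr(cI-A)_+$. Then $\lambda(m)=\mu(m)=c$, so the integral defining $\Delta$ runs over $[0,m]$. Let $\xi$ be continuous and $f(x)=\int_c^x\xi$. The substitution $s=\tr(A-xI)_+$, $ds=-\#\{i:\alpha_i>x\}\,dx$, gives $\int_0^m\xi(\lambda(s))\,ds=\sum_{\alpha_i>c}f(\alpha_i)$. Treating the eigenvalues below $c$ in the same way, we get
\begin{equation}\label{layer}
\tr f(A)=\int_0^m\big[\xi(\lambda(s))-\xi(\mu(s))\big]\,ds .
\end{equation}
Let $\kappa\le\infty$ be the condition number of $A$. If $\|A\|=1$, then $\lambda(s)\ge1-s$ and $\mu(s)\le1/\kappa+s$, so $\Delta(A)\ge\int_0^1\big(\frac{1}{1/\kappa+s}-2\big)ds$. By homogeneity,
\begin{equation}\label{cond}
\Delta(A)\ge\|A\|(\ln\kappa-2).
\end{equation}

For the rest of the proof, fix a play and let $V$ be the span of all its outcomes and predictions. The operators $M^n$ vanish on $V^\perp$, and $R_T^A$ depends only on $A_V$. By \eqref{compress} and $F_w(0)=0$, we may carry out the analysis in $V=\mathbb R^d$.

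\emph{A trace inequality.} Fix a word $w$ and omit it from the notation. Let $2^{-k}\le y\le x\le1$ and $\ell=\log_2(x/y)$. The function $\rho$ takes each value $2,4,\dots,2^k$ on one unit cell. Its integral over a set of measure $\ell$ is therefore at least $\int_0^\ell2^zdz\ge2^\ell-1$. Thus $\xi(x)-\xi(y)\ge x/y-1$. Since $\xi\circ a$ is $1$-Lipschitz, this gives
\begin{equation}\label{slow}
|a(x)-a(y)|\le|x-y|\min\{a(x),a(y)\}\qquad\text{for all }x,y\in\mathbb R.
\end{equation}

Let $M$ be symmetric and $M'=M+X$, where $X=\delta v^\top+v\delta^\top$ and $\|\delta\|,\|v\|\le\frac14$. Put $G=a(M)$ and $G'=a(M')$. Let $(p_i)$ and $(q_j)$ be orthonormal eigenbases of $M'$ and $M$, with eigenvalues $x_i$ and $y_j$. Then $\langle p_i,Xq_j\rangle=(x_i-y_j)\langle p_i,q_j\rangle$. In these two bases the operator $G'^{1/2}G^{-1/2}-I$ has the entries $\big(\sqrt{a(x_i)/a(y_j)}-1\big)\langle p_i,q_j\rangle$. By \eqref{slow}, their absolute values are at most $|\langle p_i,Xq_j\rangle|$. So $\|G'^{1/2}G^{-1/2}\|\le1+\|X\|_\HS\le2$, that is, $G'\preceq4G$.

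Convexity of $F$ and \eqref{slow} give
\[
F(x_i)-F(y_j)-a(y_j)(x_i-y_j)\le\min\{a(x_i),a(y_j)\}(x_i-y_j)^2 .
\]
Multiplying by $\langle p_i,q_j\rangle^2$ and summing, we obtain
\begin{align*}
\tr F(M')-\tr F(M)&-\tr(GX)\le\sum_{i,j}\min\{a(x_i),a(y_j)\}\langle p_i,Xq_j\rangle^2\\
&\le2\sum_{i,j}\big[a(x_i)\langle p_i,\delta\rangle^2\langle v,q_j\rangle^2+a(y_j)\langle p_i,v\rangle^2\langle\delta,q_j\rangle^2\big]\\
&=2\|v\|^2\big(\|\delta\|_{G'}^2+\|\delta\|_G^2\big).
\end{align*}
Consequently,
\begin{equation}\label{trace}
\tr F(M')-\tr F(M)\le2\langle G\delta,v\rangle+\tfrac58\|\delta\|_G^2 .
\end{equation}

\emph{The potential.} We claim that, whenever $B>0$,
\begin{equation}\label{potential}
\sum_n\sum_w\pi_w\exp\big(\tr F_w(\eta M^n)\big)\le N .
\end{equation}
After a reset this is an equality. Consider a round that ends with the additive update of the $M^n$. In such a round $\omega_t$, $\overline\gamma_t$ and all $\gamma_t^n$ lie in $S_t$. Fix $n$ and $w$, and put
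\[
u=\sqrt\eta\,(\omega_t-\overline\gamma_t),\qquad\delta=\sqrt\eta\,(\gamma_t^n-\overline\gamma_t),\qquad v=u-\delta/2 .
\]
Each of these vectors is $\sqrt\eta$ times a difference of two points of $S_t$, so its norm is at most $\frac14$. The increment of $\eta M^n$ is $\delta v^\top+v\delta^\top$. Let $G=a_w(\eta M^n)$ before the update, and let $p=\langle G\delta,u\rangle$. As $G\preceq I$, we have $|p|\le\frac1{16}$ and $\|\delta\|_G^2\ge16p^2$. By \eqref{trace}, the increment of $\tr F_w(\eta M^n)$ is at most
\[
2p-\tfrac38\|\delta\|_G^2\le2p-(2p)^2\le\ln(1+2p).
\]
Hence the left side of \eqref{potential} grows by at most $2\eta\sum_n\langle W^n(\gamma_t^n-\overline\gamma_t),\omega_t-\overline\gamma_t\rangle$. This is non-positive by the optimality condition for $\overline\gamma_t$, because $\omega_t\in S_t$. The claim follows.

\emph{Choice of the word.} We may assume that $A\ne0$ and $\Delta(A)<\infty$, so $A$ is invertible by \eqref{cond}. Rescale $A$ so that $\frac12<\|A\|\le1$ and $\log_2c$ is an integer. The intervals $J_s=[\log_2\mu(s),\log_2\lambda(s)]$, $0\le s\le m$, are nested. Round them outwards to integer endpoints. This yields a chain from $\{\log_2c\}$ to $[-k,0]$, where $k\le\log_2\kappa+2$. Refine it to a chain that adds one cell at a time. The refined chain defines a word $w$ of length $k$ with $z_w=\log_2c$.

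If $J_s$ has length $\ell$, it is covered by the first $r$ cells of $w$ for some $r\le\ell+2$. Therefore
\[
\xi_w(\lambda(s))-\xi_w(\mu(s))\le\min\{\ell\,2^{\ell+2},2^{\ell+3}\}\le16(2^\ell-1)=16\Big(\frac{\lambda(s)}{\mu(s)}-1\Big).
\]
By \eqref{layer}, the convex function $f(x)=\int_c^x\xi_w$ satisfies $\tr f(A)\le16\Delta(A)$.

For $x\in[2^{-k},1]$, the concave function $y\mapsto xy-F_w(y)$ is maximal at $y=\xi_w(x)$, where it equals $f(x)$. Let $(q_j)$ be an orthonormal eigenbasis of $\eta M^n$, with eigenvalues $y_j$. By Jensen's inequality and \eqref{potential},
\begin{align*}
\eta\tr(AM^n)&=\sum_jy_j\langle Aq_j,q_j\rangle\le\sum_j\big[F_w(y_j)+f(\langle Aq_j,q_j\rangle)\big]\\
&\le\tr F_w(\eta M^n)+\tr f(A)\le\ln N+(2k+1)\ln2+16\Delta(A).
\end{align*}
By \eqref{cond}, $(2k+1)\ln2\le2\ln\kappa+5\ln2\le4\Delta(A)+8$. We conclude that
\begin{equation}\label{epoch}
\tr(AM^n)\le64B^2\big[2\|A\|(\ln N+8)+20\Delta(A)\big].
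\end{equation}
Both sides are homogeneous in $A$, so the rescaling can be undone.

\emph{Summation over resets.} Inequality \eqref{epoch} bounds the regret to expert $n$ over all additive updates made with one positive value of $B$. Updates made with $B=0$ contribute nothing. Every other round ends with a reset from $B$ to some $B'=2r>2B$, and in it the player loses at most $\|A\|(r+B)^2\le\|A\|B'^2$. The value of $B$ at least doubles at each reset and never exceeds $4\sqrt{l^*}$. The squares of all its values therefore sum to at most $\frac{64}3l^*$, which completes the proof.
\end{proof}

Theorem~\ref{upper} is also useful when $\Delta(A)=\infty$, because
\begin{equation}\label{shift}
R_T^A\le R_T^{A+\varepsilon I}+\varepsilon Tl^*\qquad\text{for every }\varepsilon>0 .
\end{equation}
For example, let $A$ be a projection of rank one. Then $\Delta(A+\varepsilon I)\le1/\varepsilon$ in any space, and $\Delta(A+\varepsilon I)\le\int_0^1\frac{ds}{\varepsilon+s/d}$ in $\mathbb R^d$. Take $\varepsilon=T^{-1/2}$ or $\varepsilon=1/T$. It follows that every unit linear functional of $\overline\gamma_t$ competes with the expert who is best for that functional, with regret $O\big(l^*(\ln N+\min\{\sqrt T,d\ln(1+T)\})\big)$.

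We turn to optimality. Suppose that the player knows $T$, knows that $l^*\le1$, and knows $A$ up to an orthogonal transformation $U$ of $\HH$. The minimax regret of this easier game is
\[
\mathcal R_T(A)=\inf_{\text{strategies}}\ \sup_U\ \sup_{\text{plays with }l^*\le1}R_T^{UAU^*}.
\]
Below, $\asymp$ denotes equality up to absolute constant factors. The lower bound uses outcomes with random signs, as is usual for the square loss \cite{rs}. It also uses the classical transfers from large to small entries \cite{moa}, which we run backwards as a matrix martingale.

\begin{theorem}\label{lower}
Let $N\ge2$ and $A\succeq0$. In every Hilbert space,
\begin{equation}\label{free}
\sup_T\mathcal R_T(A)\asymp\|A\|\ln N+\Delta(A).
\end{equation}
If $\HH=\mathbb R^d$ and $T\ge\max\{d^2,\log_2N\}$, then
\begin{equation}\label{finite}
\mathcal R_T(A)\asymp\|A\|\ln N+\Delta_T(A),\qquad\Delta_T(A)=\inf_{\varepsilon>0}\big[\Delta(A+\varepsilon I)+\varepsilon T\big].
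\end{equation}
Algorithm~\ref{alg} attains both rates for all $A$ simultaneously.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{upper} and \eqref{shift}. We first prove the lower bound in \eqref{finite}. A shorter play can always be padded with rounds in which the outcome and all experts' predictions are zero.

Let $e$ be a unit top eigenvector of $A$. For $\lfloor\log_2N\rfloor$ rounds, let the outcomes be $\pm e/2$ with independent fair signs, and let the experts predict all the sign patterns. One expert loses nothing, while the player loses at least $\|A\|/4$ per round in expectation. This gives the term $\|A\|\ln N$.

\emph{Levelling the spectrum.} If $A$ is scalar, then $\Delta_T(A)=0$. Otherwise $d\ge2$. With $c$ and $m$ as before,
\[
\Delta(A+\varepsilon I)=\int_0^m\frac{\lambda(s)-\mu(s)}{\mu(s)+\varepsilon}\,ds .
\]
This is positive, continuous and decreasing in $\varepsilon>0$. At $\varepsilon=c$ it is at most $(\tr A)^2/c=d^2c\le Tc$. So we can fix $\varepsilon\in(0,c]$ with $\Delta(A+\varepsilon I)=\varepsilon T$, and then $\Delta_T(A)\le2\varepsilon T$.

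Start from the list of eigenvalues of $A$. While its entries are not all equal to $c$, take a largest entry $\lambda$ and a smallest entry $\mu$. Replace them by $\lambda'=\lambda-\sigma$ and $\mu'=\mu+\sigma$, where
\[
\sigma=\min\Big\{\lambda-c,\ c-\mu,\ \frac{(\mu+\varepsilon)^2}{\lambda-\mu}\Big\}.
\]
Call $\beta=\sigma(\lambda-\mu)/(\mu+\varepsilon)$ the value of the step. Note that $\sigma\le(\lambda-\mu)/2$ and $\sigma(\lambda-\mu)\le(\mu+\varepsilon)^2$, whence $\sigma\le\mu+\varepsilon$.

At most $d$ steps bring an entry to $c$. Every other step has $\beta=\mu+\varepsilon\ge\varepsilon$ and $\sigma\ge\varepsilon^2/\|A\|$. So the process stops after finitely many steps, say $K$, having moved mass $m$. Once mass $s$ has been moved, the definition of the levels shows that the largest entry is at least $\lambda(s)$ and the smallest is at most $\mu(s)$. The integrand above is non-increasing, so the values of all steps sum to at least $\Delta(A+\varepsilon I)=\varepsilon T$. If $K>T$, the values of the last $T$ steps sum to at least $(T-d)\varepsilon$. In either case, the last $\min\{K,T\}$ steps have total value at least $\varepsilon T/2$.

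\emph{The reversed process.} Number the steps backwards by $t=1,\dots,K$. Let $\zeta_t$ be independent fair signs, and put $Z_0=cI$. Suppose that the spectrum of $Z_{t-1}$ is the list produced by step $t$. Choose orthonormal eigenvectors $e_t,f_t$ of $Z_{t-1}$ for the entries $\lambda',\mu'$ of that step, and set
\[
Z_t=Z_{t-1}+\zeta_t\theta\,(e_tf_t^\top+f_te_t^\top),\qquad\theta=\sqrt{\sigma(\lambda-\mu-\sigma)} .
\]
On the plane of $e_t,f_t$, the operator $Z_t$ has trace $\lambda+\mu$ and determinant $\lambda'\mu'-\theta^2=\lambda\mu$. So for either sign its spectrum is the list on which step $t$ acted. Thus $Z=Z_K$ is always orthogonally conjugate to $A$, and $\mathbb E[Z\mid\zeta_1,\dots,\zeta_t]=Z_t$. Let $Z'$ be an independent copy of $Z$; its mean is $cI$.

In round $t\le\min\{K,T\}$, let $\omega_t=\zeta_te_t$. The second expert predicts $xf_t$, where $x=\theta/(\mu'+\varepsilon)\le1$, and all the other experts predict $0$. Then $l^*\le2$. Condition on $\zeta_1,\dots,\zeta_{t-1}$, which determine the player's prediction $g$, and put $y=\langle g,f_t\rangle$. We have $\mathbb E[\zeta_tZe_t]=\theta f_t$. So the player's expected excess loss over the second expert, measured by $Z$, is
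\[
\|g\|_{Z_{t-1}}^2-2\theta y+2\theta x-\mu'x^2\ \ge\ \mu'y^2-2\theta y+\frac{\theta^2}{\mu'+\varepsilon}.
\]
The expected excess loss over the first expert, measured by $Z'$, is $c\|g\|^2\ge cy^2$. The former plus three times the latter is at least
\[
\frac{\theta^2}{\mu'+\varepsilon}-\frac{\theta^2}{\mu'+3c}\ \ge\ \frac{\theta^2}{2(\mu'+\varepsilon)}\ \ge\ \frac\beta8 .
\]
The first inequality uses $\mu',\varepsilon\le c$. The second uses $\theta^2\ge\sigma(\lambda-\mu)/2$ and $\mu'+\varepsilon\le2(\mu+\varepsilon)$. Summing over the rounds gives
\[
\mathbb ER_T^Z+3\,\mathbb ER_T^{Z'}\ge\varepsilon T/16\ge\Delta_T(A)/32 .
\]
Hence some play and some conjugate of $A$ have regret at least $\Delta_T(A)/128$. This holds for every strategy, so rescaling the game to $l^*\le1$ gives $\mathcal R_T(A)\ge\Delta_T(A)/256$. This proves \eqref{finite}.

\emph{Unbounded horizon and dimension.} For each $\varepsilon>0$ we have $\Delta_T(A)\ge\min\{\Delta(A+\varepsilon I),\varepsilon T\}$. Letting $T\to\infty$ and then $\varepsilon\to0$, we obtain \eqref{free} in finite dimension.

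In a general space, let $P$ be the orthogonal projection onto a finite-dimensional subspace $V$, and let $J=2P-I$. Let $U$ be orthogonal on $V$ and equal to the identity on $V^\perp$. The mean of the two conjugates $UAU^*$ and $UJAJU^*$ is $UA_VU^*\oplus A_{V^\perp}$. Suppose that the outcomes and the experts' predictions lie in $V$. Then a player's regret for this mean is at least the regret of the predictions $P\overline\gamma_t$ for $UA_VU^*$. Since the regret is a convex function of the operator, $\mathcal R_T(A)\ge\mathcal R_T(A_V)$. Taking the supremum over $V$ and using \eqref{compress} proves \eqref{free}.
\end{proof}

We can now say exactly when the constant regret of \cite{source} survives a change of inner product whose orientation is unknown. Up to a scalar factor, the condition is the one in the Feldman--H\'ajek criterion for equivalence of Gaussian measures \cite{bogachev}.

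\begin{corollary}
Let $N\ge2$, $A\succeq0$ and $A\ne0$. Then $\sup_T\mathcal R_T(A)<\infty$ if and only if $A$ has a bounded inverse and $A-cI$ is Hilbert--Schmidt for some $c>0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{lower}, we must decide when $\Delta(A)$ is finite. If $A$ has no bounded inverse, it has finite-dimensional compressions of norm at least $\|A\|/2$ and arbitrarily large condition number. Then $\Delta(A)=\infty$ by \eqref{compress} and \eqref{cond}.

Otherwise $bI\preceq A\preceq b'I$ for some $0<b\le b'$. Applying \eqref{layer} to $A_V$ with $\xi(x)=x-\tr A_V/\dim V$, we get
\[
2b\,\Delta(A_V)\le\min_{c\in[b,b']}\|A_V-cI\|_\HS^2\le2b'\Delta(A_V).
\]
If $A-cI$ is Hilbert--Schmidt, the first inequality and \eqref{compress} give $\Delta(A)<\infty$. Conversely, let $\Delta(A)<\infty$. The sets $\{c\in[b,b']:\|A_V-cI\|_\HS^2\le2b'\Delta(A)\}$ are non-empty and compact, and they shrink as $V$ grows. They have a common point $c$, and for it $\|A-cI\|_\HS^2\le2b'\Delta(A)$.
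\end{proof}

\end{document}
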